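# Regularization Gives an Exponential Speedup over Active Set Methods for a Class of Random LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the linear systems that Newton-type methods must solve on a class of random positive definite LCP. The matrix is the Cayley transform of a multiple of a Haar orthogonal matrix, the bound $\kappa$ on its condition number lies between a constant and $n^{2/25}$, and the solution is planted and Gaussian. Methods access the matrix only through Newton systems, which are solved up to a Gaussian error smaller than any power of $1/n$. We prove that, with high probability, every method that uses only active set systems needs $\Omega(\sqrt\kappa)$ of them, whatever its pivoting rule or line search. For pivoting rules based on signs, this also holds in exact arithmetic. In contrast, a semismooth Newton method whose regularization parameter follows the power $\delta=2/3$ of the residual, with a safeguard, finds the solution basis in $O(\ln n)$ steps. Its linear rate is independent of $n$ and $\kappa$, and this fails for every smaller $\delta$. The lower bounds come from one inequality, which shows that a fast method must use regularization of every size through which its error passes.

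*Mathematics subject classification:* 90C33, 65K05, 68Q25.

*Key words:* LCP, Semismooth Newton method, Active set method, Regularization, Average case complexity.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $w=(x,y)$ with

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$

Newton-type methods replace the last three conditions by equations $\phi(x_i,y_i)=0$. If $y=Mx+q$ is kept as a constraint, a Newton direction solves

$$A\,dx+B\,dy=f,\qquad dy=M\,dx, \tag{2}$$

where $A$ and $B$ are nonnegative diagonal matrices, scaled so that $A+B=I$. We call (2) a *Newton system*. For $\phi=\min$ we have $AB=0$, and (2) reduces to a system with a principal submatrix of $M$. We then call it an *active set system*. Such systems underlie principal pivoting [10, 13] and the primal-dual active set method [9]. The Fischer-Burmeister function [6], smoothing methods and interior methods lead to systems with $AB\ne0$.

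Zhang, Chen and Zhuo [24] kept the linear equation as a constraint and damped the step by a Levenberg-Marquardt term with parameter $\mu=\|H\|^\delta$, where $H$ is the residual. They proved superlinear convergence at a strictly complementary solution. Their experiments show that the iteration count varies widely between problems, and that neither large nor small $\delta$ is consistently better. Local theory says little about this. If $M$ is positive definite, every system (2) is nonsingular, and no regularization is needed near the solution. We ask what regularization achieves before that stage, and how much of it is needed.

The known negative results concern specially built problems and particular rules. They include exponential examples for single pivots [13], cycling of the Newton-min method [2], a lower bound for one of its line searches [8], and slow peeling on obstacle problems [14]. The lower bound in [16] covers all deterministic rules, but for abstract cube orientations. Average case analyses of pivoting and interior methods [1, 19, 23] give bounds polynomial in $n$. The full step Newton method converges for well conditioned problems [15].

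Regularized Newton methods for monotone problems appear in [18, 21, 22]. Global rates for parameters that are powers of the residual are proved in [7, 12] for smooth convex minimization. For random data, a state evolution for iterations that solve smooth saddle point subproblems is developed in [4]. We know of no earlier average case lower bound for all block active set methods, nor of a proof that regularization overcomes such a bound.

We study problems with $M=(I-\rho O)(I+\rho O)^{-1}$, where $O$ is a Haar orthogonal matrix, and with a planted Gaussian solution. The number $\lambda=1-\rho^2$ lies in $[n^{-1/25},1/10]$, and the condition number of $M$ is at most $\kappa\asymp\lambda^{-2}$. A method may compute anything, but it learns about $M$ only by solving Newton systems, up to a very small Gaussian error. To (2) we attach its *regularization level*

$$\ell=\lambda+\frac{4\rho^2}{n}\sum_{i=1}^nA_{ii}B_{ii}\ \in[\lambda,1]. \tag{3}$$

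Our main result is that, with high probability, a method which reaches an error $\varepsilon\in[\lambda,1/4]$ with $k\le n^{1/25}$ systems must satisfy

$$\sum_{j=1}^k\min\Big\{\frac{\ell_j}{\varepsilon},\frac{\varepsilon}{\ell_j}\Big\}\ge c \tag{4}$$

for an absolute constant $c>0$. Hence all active set methods need $\Omega(\sqrt\kappa)$ steps. We then show that a regularized Newton-min method with $\delta=2/3$ needs $O(\ln(1/\varepsilon))$ steps, which is optimal in this range, and that it is polynomially slow if $\delta<2/3$. For $\lambda=n^{-1/25}$, finding the solution basis takes $\Omega(n^{1/25})$ active set systems but only $O(\ln n)$ regularized ones.

We borrow the conditioning technique of [3], in its form for Haar matrices [11]. Measuring progress by the correlation with a planted vector is familiar from lower bounds for first order methods [5, 17]. Those bounds do not apply here, because one linear solve can do the work of many matrix-vector products.

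Section 2 gives the model, the algorithm and a simulation lemma. Section 3 proves the lower bounds. Section 4 treats the convergence rate and the exponent $\delta$. Section 5 discusses the scope of the results.

## 2. Algorithm Model and Gaussian Simulation

Norms are Euclidean, and $|z|$ is taken componentwise. A *Gaussian vector* has law $\mathcal N(0,I_n/n)$. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise, and $n$ is large. *With high probability* means with probability tending to one, uniformly in $\rho$ and in the method.

**Assumption 2.1.** The matrix $O$ is Haar distributed on the orthogonal group, and $z^*$ is an independent Gaussian vector. The number $\rho>0$ satisfies $n^{-1/25}\le\lambda=1-\rho^2\le1/10$. With $Q=\rho O$,

$$M=(I-Q)(I+Q)^{-1},\quad x^*=\max(z^*,0),\quad y^*=\max(-z^*,0),\quad q=y^*-Mx^*.$$

Put $\kappa=((1+\rho)/(1-\rho))^2$, so that $\sqrt\kappa=(1+\rho)^2/\lambda$. The matrix $M$ is normal, and its eigenvalues show that $\|M\|\le\sqrt\kappa$ and $x^TMx\ge\|x\|^2/\sqrt\kappa$. Thus $w^*=(x^*,y^*)$ is the only solution of (1). Its norm is close to one with high probability. The limit $\rho\to1$ corresponds to skew-symmetric matrices, that is, to self-dual linear programs.

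We use the variables $v=x+y$ and $z=x-y$. With $b=-(I+Q)q=z^*-Q|z^*|$, problem (1) becomes

$$z=Qv+b,\qquad H(w):=v-|z|=2\min(x,y)=0. \tag{5}$$

With $D=B-A$ and $r=2f$, system (2) becomes

$$dv=r+D\,dz,\qquad dz=Q\,dv. \tag{6}$$

Here $D$ is diagonal, $\|D\|\le1$, and $\ell=1-\rho^2\,\mathrm{tr}(D^2)/n$. Active set systems are those for which $D$ is a sign matrix.

Throughout the paper,

$$N=\lceil n^{1/25}\rceil,\qquad \nu=n^{-2N},\qquad \tau=\nu^{4N},\qquad \eta=n^{-1/4}.$$

Note that $1/\lambda\le N$ and $\eta=o(\lambda^2)$.

**Definition 2.1.** A *Newton-type method* knows $n$ and $\rho$ and receives $b+\nu\xi_0$. At step $j=1,\dots,N$ it chooses a system (6), with data $D_j$ and $r_j$ scaled so that $\|r_j\|\le1$, and receives the answer $dz+\nu\xi_j$. The $\xi_j$ are independent Gaussian vectors. After each number $k\ge0$ of steps it reports a point $w^k\in R^{2n}$. All its choices may be arbitrary measurable functions of what it has received and of its own random numbers.

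The algorithm analyzed in Section 4 is the following one.

**Algorithm 2.1.**

step 0. Choose $\delta\in(0,2/3]$ and $\sigma>0$. Set $v^0=0$, $z^0=b$, $\mu_{-1}=0$ and $k:=0$;

step 1. Set $\mu_k=\max\{\sigma\|H(w^k)\|^\delta,\ \mu_{k-1}/2\}$, and choose a diagonal sign matrix $\Sigma_k$ with $\Sigma_kz^k=|z^k|$;

step 2. Solve

$$(1+\mu_k)\,dv-\Sigma_k\,dz=-H(w^k),\qquad dz=Q\,dv; \tag{7}$$

step 3. Set $v^{k+1}=v^k+dv$, $z^{k+1}=z^k+dz$, $k:=k+1$, and go to step 1.

**Remark.** (i) System (7) is (6) with $D=\Sigma_k/(1+\mu_k)$. We run the algorithm in the model of Definition 2.1. It starts from the received value of $b$, rescales $r$ to unit length, scales the answer back to obtain $dz$, and sets $dv=r+D\,dz$. An exact solver can be put in this form by adding the noise.

(ii) A product with $M$ is an active set system, with $A=I$. The vector $q$ is obtained from $b$ by one active set system, and $b=-2(I+M)^{-1}q$ is obtained from $q$ by one Newton system. So giving the method $b$ instead of $q$ changes the count by at most one.

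(iii) Line searches, projections onto the orthant and linear combinations of earlier results are free in this model. Products with $M^T$ are not among the allowed operations.

The next lemma replaces the answers by linear combinations of Gaussian vectors, with coefficients taken from a small set.

**Lemma 2.1.** *Suppose that Assumption 2.1 holds, and fix a Newton-type method. After changing the joint law of the problem and the run by $o(1)$ in total variation, we may assume that there are an integer $t=O(N^4\ln n)$, a random matrix $G\in R^{n\times t}$ and random vectors $\alpha_0,\dots,\alpha_N\in R^t$ such that:*

*(i) $z^*$, the columns of $G$, and $\xi_0,\dots,\xi_N$ are independent Gaussian vectors, independent of the random numbers of the method;*

*(ii) the method receives $z^*-\rho G\alpha_0+\nu\xi_0$ and then the answers $\rho G\alpha_j+\nu\xi_j$.*

*Moreover, with high probability:*

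*(iii) the list $(\alpha_0,\dots,\alpha_N)$ belongs to a fixed set of at most $\exp(n^{1/3})$ lists, $\|\alpha_j\|\le3N$, $\|G^TG-I\|\le\eta$, and $\|O^TG\alpha_0-|z^*|\|\le\tau$;*

*(iv) with $U_j=\mathrm{span}(\alpha_1,\dots,\alpha_j)$, for each $j\ge1$ either $\alpha_j\in U_{j-1}$, or*

$$\mathrm{dist}(\alpha_j,U_{j-1})\ge\nu^2\quad\text{and}\quad\|O^TG\alpha_j-r_j-\rho D_jG\alpha_j\|\le2\tau. \tag{8}$$

*Proof.* We describe a simulator that uses only products with $O$. Let $m=\lceil2N\ln(1/\tau)\rceil$, so that $\rho^m\le\tau$, and let $t=1+Nm$. The simulator computes $O\tilde v_j$ for

$$\tilde v_0=|z^*|,\qquad \tilde v_j=\sum_{i=0}^{m-1}(D_jQ)^ir_j\quad(j\ge1).$$

This takes at most $t$ products. For $j\ge1$ we have $\|\tilde v_j\|\le2N$ and $\|\tilde v_j-r_j-D_jQ\tilde v_j\|\le\tau$. Hence $\tilde v_j$ is within $2N\tau$ of the exact $dv$.

Orthonormalize the vectors to which $O$ is applied, in the order in which they occur, and pad the list at the end to obtain $f_1,\dots,f_t$. Let $R$ be the upper triangular Gram-Schmidt factor of $t$ auxiliary independent Gaussian vectors, drawn in advance. Put $G=(Of_1,\dots,Of_t)R$. Then $O\tilde v_j=G\beta_j$, where $\beta_j$ involves only columns that have already been determined.

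Round the entries of $\beta_j$ to multiples of $\tau/n$, and call the result $\alpha_j$. If $j\ge1$ and this vector is at distance less than $\nu^2$ from $U_{j-1}$, replace it by its projection onto $U_{j-1}$. The simulator answers as in (ii).

Condition on $z^*$, $R$, the noise and the random numbers of the method. Each $f_i$ is then determined by $Of_1,\dots,Of_{i-1}$. By invariance of Haar measure, $Of_i$ is conditionally uniform on the unit sphere orthogonal to these vectors. So $(Of_1,\dots,Of_t)$ is a uniform orthonormal frame, independent of the variables on which we conditioned. This proves (i).

With high probability $\|z^*\|\le2$ and $\|R^TR-I\|=\|G^TG-I\|\le\eta$, see [20, Theorem 4.6.1]. The estimates in (iii) and (iv) then hold by construction. The number of possible lists is at most

$$(7Nn/\tau)^{t(N+1)}=\exp(O(N^7\ln^2n))\le\exp(n^{1/3}).$$

Finally, condition on $O$, $z^*$, such an $R$, the random numbers and the earlier answers. The true and the simulated next answers are normal with covariance $\nu^2I/n$, and their means differ by at most $3\nu^2$. Their total variation distance is therefore at most $2\sqrt n\,\nu$. The sum over the $N+1$ answers is $o(1)$. $\square$

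From now on we work with the simulated run.

## 3. Lower Bounds on the Number of Iterations

We begin with a fact about two scalar normal variables.

**Lemma 3.1.** *Let $g,g'$ be independent standard normal variables, $0<s<1$ and $\bar s=\sqrt{1-s^2}$. Put $\zeta=\bar sg+sg'$, $\psi=E[\mathrm{sgn}\,\zeta\mid g]$ and $\chi=|\zeta|-E[\,|\zeta|\mid g]$. Then*

$$E[\chi g'\mid g]=s\psi,\qquad 1-2s\le E\psi^2\le s^{-2}E\chi^2-cs,\qquad E\chi^2\le s^2. \tag{9}$$

*Proof.* The first formula is Gaussian integration by parts. The last holds because the absolute value is 1-Lipschitz.

Put $u=\bar sg/s$. Then $1-\psi^2\le2e^{-u^2/2}$, and $Ee^{-u^2/2}=s$. This gives $E\psi^2\ge1-2s$.

Given $g$, the number $s^{-2}E[\chi^2\mid g]-\psi^2$ is the squared $L^2$ distance of $|u+g'|$ from the affine functions of $g'$. It is a positive continuous function of $u$, so it is at least $c$ for $|u|\le1$. That event has probability at least $cs$. $\square$

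We measure what the method has not yet learned by

$$\Delta_k=\mathrm{dist}(\alpha_0,U_k).$$

This sequence is nonincreasing, and $\Delta_0=1+o(1)$ with high probability.

**Lemma 3.2.** *Suppose that Assumption 2.1 holds. For any Newton-type method, with high probability,*

$$\|z^k-z^*\|\ge\tfrac23\Delta_k,\qquad \|w^k-w^*\|\ge\tfrac25\Delta_k\qquad(0\le k\le N), \tag{10}$$

*and for every $k<N$ with $\Delta_k\ge\lambda$,*

$$\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\le\frac{C\,\ell_{k+1}}{(\ell_{k+1}+\Delta_k)^2}. \tag{11}$$

*Proof.* First fix $k$ and a deterministic list from Lemma 2.1 (iii) with $\|\alpha_0\|\le1.01$. Feed the method with the vectors in Lemma 2.1 (ii) formed from this list. Each concentration estimate below concerns only $z^*$, $G$, the noise and the random numbers, and fails with probability at most $Ce^{-cn\eta^2}=Ce^{-c\sqrt n}$. By a union bound, they hold for all lists and all $k$ at once. We may therefore use them for the list that actually occurs, together with Lemma 2.1 (iii) and (iv).

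Let $\mathcal F$ be generated by $z^*-\rho G\alpha_0$, $G\alpha_1,\dots,G\alpha_k$, the noise and the random numbers. We call a quantity *known* if it is $\mathcal F$-measurable. The point $w^k$ and the data $D_j,r_j$ for $j\le k+1$ are known.

Write $\Delta=\Delta_k$; we may assume $\Delta>0$. Let $\Delta a$ be the component of $\alpha_0$ orthogonal to $U_k$, and put

$$s=\frac{\rho\Delta}{\sqrt{1+\rho^2\Delta^2}},\qquad \bar s=\sqrt{1-s^2},\qquad P=\bar sz^*-sGa,\qquad Z=sz^*+\bar sGa.$$

The vector $P$ is known, $Z$ is a Gaussian vector independent of $\mathcal F$, and $z^*=\bar sP+sZ$. The component of $Z$ orthogonal to the known vector $z^k-\bar sP$ has squared norm at least $1-\eta$. Since $s\ge0.68\Delta$ and $\|z^k-z^*\|\le\sqrt2\|w^k-w^*\|$, we obtain (10).

Now let $\Delta\ge\lambda$. If $\alpha_{k+1}\in U_k$, then (11) is trivial. Otherwise let $a'$ be a unit vector in $U_{k+1}$ orthogonal to $U_k$, and put $\omega=a^Ta'$. Then

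$$\Delta_{k+1}^2=(1-\omega^2)\Delta^2. \tag{12}$$

We have $Ga'=-\omega sP+Z'$, where $(Z,Z')$ is independent of $\mathcal F$. The entries of $\sqrt nZ'$ have variance $1-\omega^2s^2$, and covariance $\omega\bar s$ with the corresponding entries of $\sqrt nZ$.

Write $D=D_{k+1}$ and $\ell=\ell_{k+1}$, and consider $X=O^TGa'$ and $Y=O^TGa$. Since $O$ is orthogonal,

$$\|X\|^2=1+O(\eta),\qquad\|Y\|^2=1+O(\eta),\qquad X^TY=\omega+O(\eta). \tag{13}$$

We shall compute these three numbers in a second way.

The vectors $\alpha_j\notin U_{j-1}$ with $1\le j\le k+1$ form a basis of $U_{k+1}$. By (8) and back substitution, a vector of norm at most 2 has coefficients at most $2\nu^{-2}(1+3N\nu^{-2})^{N-1}\le\nu^{-3N}$ in this basis. Expand $a'$ and $\alpha_0-\Delta a$ in it, and apply (8) and Lemma 2.1 (iii). This gives

$$X=F+\rho DZ'+O(\nu),\qquad Y=F^*+W/\Delta+O(\nu), \tag{14}$$

where $F$ and $F^*$ are known and $W=|z^*|-E[\,|z^*|\mid\mathcal F]$. Indeed, the vectors $r_j+\rho D_jG\alpha_j$ with $j\le k$ are known. The term $j=k+1$ occurs only in $X$, where it contributes $\rho DGa'$ plus a known vector.

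Given $\mathcal F$, the pairs $\sqrt n(Z_i',W_i/\Delta)$ are independent, centered and subgaussian with an absolute constant, because $W_i$ is an $s$-Lipschitz function of $Z_i$ and $s\le\Delta$. By Hoeffding's inequality, the inner products of $F$ with $DZ'$ and $W/\Delta$ are at most $\eta\|F\|$ in absolute value. The same holds for $F^*$.

Let $\psi$ and $\chi$ be as in Lemma 3.1, and put $\psi_i=E[\mathrm{sgn}\,z_i^*\mid\mathcal F]$ and $\beta=\rho^2\bar s^2=s^2/\Delta^2$. By Bernstein's inequality [20, Theorem 2.8.1] and (9), each of the following holds up to $O(\eta)$:

$$\|\rho DZ'\|^2=(1-\ell)(1-\omega^2s^2),\qquad \|W/\Delta\|^2=\beta s^{-2}E\chi^2,$$

$$(\rho DZ')^TW/\Delta=\frac{\omega\beta}{n}\sum_iD_{ii}\psi_i,\qquad \frac1n\sum_i\psi_i^2=E\psi^2.$$

Define nonnegative numbers $\Gamma_0,\Gamma_1,\Gamma_2$ by

$$\Gamma_0^2=\ell+(1-\ell)s^2\omega^2,\qquad \Gamma_1^2=\ell+(1-\ell)s^2=1-\frac\beta n\mathrm{tr}(D^2),\qquad\Gamma_2^2=1-\beta E\psi^2.$$

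By (9), $c\Delta\le\Gamma_2^2\le\lambda+s^2+2s\le4\Delta$. Comparing (13) with (14), we find first that $F$ and $F^*$ are bounded, and then that

$$\|F\|^2=\Gamma_0^2+O(\eta),\qquad \|F^*\|^2\le\Gamma_2^2-c\Delta+O(\eta),$$

$$\omega\Big(1-\frac\beta n\sum_iD_{ii}\psi_i\Big)=F^TF^*+O(\eta).$$

Put $J=(\Gamma_1^2+\Gamma_2^2)/2$. Since $2D_{ii}\psi_i\le D_{ii}^2+\psi_i^2$, the bracket is at least $J-O(\eta)$. The errors are negligible, because $\Gamma_0^2,\Gamma_2^2\ge c\lambda$ and $\eta=o(\lambda)$. The Cauchy-Schwarz inequality therefore yields

$$|\omega|J\le(1-c_0)\Gamma_0\Gamma_2 \tag{15}$$

for an absolute constant $c_0>0$.

We have $\Gamma_0\le\Gamma_1$ and $\Gamma_1\Gamma_2\le J$, so $|\omega|\le1-c_0$. We also have $\Gamma_0\le\sqrt\ell+|\omega|\Gamma_1$, so (15) gives $c_0|\omega|J\le\sqrt\ell\,\Gamma_2$. Since $J\ge c(\ell+\Delta)$, it follows that

$$\omega^2\le\frac{C\ell\Delta}{(\ell+\Delta)^2}.$$

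By (12) and $|\omega|\le1-c_0$, the left side of (11) is at most $C\omega^2/\Delta$. $\square$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, and consider any Newton-type method in the sense of Definition 2.1. With high probability, for all $k\le N$ and all $\varepsilon\in[\lambda,1/4]$, the inequality $\|w^k-w^*\|\le\varepsilon$ implies (4). In particular, with high probability:*

*(i) a method that uses only active set systems needs at least $c\sqrt\kappa$ of them to reach error $1/4$;*

*(ii) a method that may also solve systems with the matrix $I+M$ needs at least $c\kappa^{1/4}$ systems to reach error $\sqrt\lambda/2$;*

*(iii) every method needs at least $c\ln(1/\varepsilon)$ systems to reach error $\varepsilon\in[\lambda,1/4]$.*

*Proof.* By (10), $\Delta_k<3\varepsilon\le3/4$. Let $k'\le k$ be the first index with $\Delta_{k'}<3\varepsilon$. Summing (11), we get

$$\frac1{15\varepsilon}\le\frac1{\Delta_{k'}}-\frac1{\Delta_0}\le C\sum_{j=1}^{k'}\frac{\ell_j}{(\ell_j+\varepsilon)^2}\le\frac C\varepsilon\sum_{j=1}^k\min\Big\{\frac{\ell_j}\varepsilon,\frac\varepsilon{\ell_j}\Big\}.$$

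This is (4).

In (i), all $\ell_j$ equal $\lambda$, so each term of (4) is at most $4\lambda$. In (ii), $\ell_j\in\{\lambda,1\}$, so each term is at most $2\sqrt\lambda$. For (iii), sum (4) over all powers of two in $[\varepsilon,1/4]$. Each system contributes at most 4 to the total. $\square$

For the usual pivoting methods the noise can be removed. The basic solution associated with a sign matrix $\Sigma$ has $z=(I-Q\Sigma)^{-1}b$ and $v=\Sigma z$. A *sign rule* chooses each $\Sigma$, possibly at random, from the earlier choices and the signs of the earlier basic solutions. The primal-dual active set method started at $x=0$, Murty's method and the block pivoting method of [10] are examples.

**Corollary 3.1.** *Under Assumption 2.1 and in exact arithmetic, every sign rule visits at least $c\sqrt\kappa$ basic solutions before it reaches $w^*$, with high probability.*

*Proof.* Let $z^1,\dots,z^N$ be the exact basic solutions. Fix $O$, the random numbers and all entries of $z^*$ except $z_i^*$. As a function of $z_i^*$, the vector $b$ has two affine pieces. Each step splits an interval into at most $n+1$ intervals on which the new sign vector is constant. Thus $z_i^j$ has at most $2(n+1)^N$ affine pieces.

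Put $S=Q\Sigma$ for the sign matrix used at step $j$. The slope of a piece is either 1 or the $i$th diagonal entry of $(I+S)(I-S)^{-1}$. If $u$ is the $i$th column of $(I-S)^{-1}$, that entry equals

$$((I-S)u)^T(I+S)u=\lambda\|u\|^2\ge\lambda/4.$$

The density of $z_i^*$ is at most $\sqrt n$. Therefore

$$\mathrm{Prob}\{|z_i^j|\le n\nu\}\le16N(n+1)^Nn^{3/2}\nu,$$

and the sum over $i$ and $j$ is $o(1)$.

One noisy active set system gives a basic solution up to an error $O(N\nu)$. So with high probability the rule makes the same first $N$ choices in the noisy model as in exact arithmetic. Now apply Theorem 3.1 (i). $\square$

## 4. Convergence Rate and the Choice of $\delta$

We apply Lemma 2.1 to Algorithm 2.1. Let $\mathcal S$ be the span of the columns of $G$ and of $\xi_0,\dots,\xi_N$. By Lemma 2.1 (ii), all errors $z^k-z^*$ lie in $\mathcal S$. The first lemma holds uniformly on this subspace, so it does not matter how the errors depend on the data.

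**Lemma 4.1.** *With high probability the following holds for all $e,d\in\mathcal S$ with $\theta=\|e\|\le2$. Let $z=z^*+e$, let $\Sigma$ be a sign matrix with $\Sigma z=|z|$, and put*

$$T=\{i:\Sigma_{ii}z_i^*<0\},\qquad h=|z+d|-\Sigma(z+d).$$

*Then:*

*(i) $\sum_{i\in T}z_iz_i^*\le-(c\theta-C\eta)\theta^2$;*

*(ii) $\sum_{i\in T}|d_iz_i^*|\le C(\theta+\eta)\theta\|d\|$;*

*(iii) if $\|d\|\le4$, then $(c\|d\|-C\eta)\|d\|^2\le\|h\|^2\le C(\|d\|+\eta)\|d\|^2$.*

*Proof.* For $u',u\in\mathcal S$ let

$$I=I(u',u)=\{i:(z^*+u')_i(z^*+u'+u)_i\le0\}.$$

We claim that, uniformly for $\|u'\|,\|u\|\le4$ and $d\in\mathcal S$,

$$\|d_I\|^2\le C(\|u\|+\eta)\|d\|^2,\qquad\|u_I\|^2\ge(c\|u\|-C\eta)\|u\|^2. \tag{16}$$

Let $t'=t+N+1$. Write vectors of $\mathcal S$ in terms of its $t'$ Gaussian generators. With high probability this changes norms by a factor $1+O(\eta)$. Let $a'$ and $a$ be the coefficient vectors of $u'$ and $u$, and let $\bar a$ be the coefficient vector of $d$, which we may take to have unit length.

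After multiplication by $\sqrt n$, the entries of $z^*$ and of the generators give $n$ independent samples of a standard normal pair $(g_0,g)\in R\times R^{t'}$. The sets

$$\{(g_0+g^Ta')(g_0+g^Ta'+g^Ta)\le0,\ \ (g^T\bar a)^2>s\}$$

are Boolean combinations of a bounded number of half-spaces, so they form a class of VC dimension $O(t')$. By the Vapnik-Chervonenkis inequality [20, Section 8.3], with high probability their empirical and true probabilities differ by at most $C\sqrt{t'\ln n/n}$. Also, with high probability all samples satisfy $\|g\|^2\le4t'$.

Integrate over $s\in[0,4t']$. It follows that $\|d_I\|^2$ differs from its expectation for fixed coefficients by at most $Ct'\sqrt{t'\ln n/n}\le\eta$.

In this expectation, $g_0$ ranges over the interval between $-g^Ta'$ and $-g^Ta'-g^Ta$. The interval has probability at most $|g^Ta|$, which gives the first bound in (16). On the event

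$$|g^Ta|\ge\|a\|/2,\qquad|g^Ta|+|g^Ta'|\le C,$$

which has probability at least $1/2$, the interval has probability at least $c\|a\|$. This gives the second bound.

On $T$ we have $z_iz_i^*\le0$ and $|z_i^*|\le|e_i|$, and $I(e/3,e/3)\subset T\subset I(0,e)$. On $I(e/3,e/3)$ we have $z_iz_i^*\le-\frac29e_i^2$. Hence (i) follows from (16), and (ii) follows from (16) and the Cauchy-Schwarz inequality.

Finally, $h$ vanishes outside $I(e,d)$ and satisfies $0\le h_i\le2|d_i|$. On $I(e+d/3,d/3)$ we have $h_i\ge\frac23|d_i|$. This gives (iii). $\square$

We work on the event of Lemma 4.1. Put $\theta_k=\|z^k-z^*\|$ and $\epsilon_k=\|H(w^k)\|$. With high probability $\theta_0\le2$, $1\le\epsilon_0\le2$ and all $\|\xi_j\|\le2$.

The computed step satisfies the first equation of (7) exactly and the second up to $O(\nu\epsilon_k)$. So, as long as the preceding errors are at most 2, the preceding residuals are bounded and

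$$\|z^k-Qv^k-b\|\le n\nu,\qquad\|w^k-w^*\|\le2(\theta_k+n\nu). \tag{17}$$

Let $K$ be the first index with $\theta_K<n^{-4}$, or $K=N$ if there is none. The parameters $\delta$ and $\sigma$ are fixed as $n\to\infty$.

**Lemma 4.2.** *There are absolute constants $C_1\ge2$ and $c_1>0$ with the following property. If $k<K$, $\theta_0,\dots,\theta_k\le2$ and $\mu_k+\lambda\ge C_1\theta_k$, then*

$$\theta_{k+1}^2\le\Big(1-c_1\frac{\theta_k+\lambda}{\mu_k+\lambda}\Big)\theta_k^2. \tag{18}$$

*Proof.* Drop the index $k$, mark the next iterate by $+$, and write $d=z^+-z$. The first equation of (7) says that $v^++\mu\,dv=\Sigma z^+$. Apply $Q$ and use (17):

$$z^+-z^*+\mu d=Q(\Sigma z^+-|z^*|)+O(\sqrt\nu).$$

Now take squared norms, using

$$\|\Sigma z^+-|z^*|\|^2=\theta_+^2+4\sum_{i\in T}(z_i+d_i)z_i^*,\qquad 2(z^+-z^*)^Td=\theta_+^2-\theta^2+\|d\|^2.$$

Since $\|d\|=O(N)$ and $\theta\ge n^{-4}$, the noise contributes less than $\eta\theta^2$. By Lemma 4.1,

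$$(\mu+\lambda)\theta_+^2+\mu\|d\|^2\le(\mu-c\theta+C\eta)\theta^2+C(\theta+\eta)\theta\|d\|. \tag{19}$$

Suppose that $\mu\ge\lambda$, so that $\mu\ge C_1\theta/2$. The last term of (19) is at most

$$\mu\|d\|^2+C\frac{(\theta+\eta)^2}{\mu}\theta^2\le\mu\|d\|^2+C\Big(\frac\theta{C_1}+\eta\Big)\theta^2.$$

For large $C_1$ we obtain $(\mu+\lambda)\theta_+^2\le(\mu+\lambda/2-c\theta/2)\theta^2$, which is (18).

Suppose that $\mu<\lambda$, so that $\theta\le2\lambda/C_1$. For large $C_1$, the coefficient $C(\theta+\eta)$ in (19) is at most $\lambda/20$. With $\|d\|\le\theta+\theta_+$ we get

$$(\mu+\tfrac{39}{40}\lambda)\theta_+^2\le(\mu+\tfrac18\lambda)\theta^2.$$

Hence $\theta_+^2\le\frac23\theta^2$. Since $(\theta+\lambda)/(\mu+\lambda)\le2$, (18) holds for $c_1\le1/6$. $\square$

Next we show that the rule in step 1 keeps $\mu_k$ large enough. Put

$$p=\frac{6\delta}{2+3\delta}\in(0,1],\qquad\text{so that}\qquad\tfrac32(2-p)\delta=p.$$

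**Lemma 4.3.** *There is $\sigma_0=\sigma_0(\delta)$ such that for $\sigma\ge\sigma_0$, inequality (18) holds for all $k<K$, and for all $k\le K$,*

$$\theta_k\le\lambda/C_1\qquad\text{or}\qquad\mu_k+\lambda\ge2C_1\theta_k^p. \tag{20}$$

*Proof.* In this proof the constants may depend on $\delta$, but not on $\sigma$. For $\theta_k\le2$, condition (20) implies $\mu_k+\lambda\ge C_1\theta_k$. Lemma 4.2 then gives (18) and $\theta_{k+1}\le\theta_k$. So it suffices to prove (20) by induction. It holds for $k=0$ if $\sigma\ge4C_1$.

Suppose that it holds up to $k$ and fails at $k+1$. In the notation of the previous proof, $\theta_+>\lambda/C_1$, and the safeguard in step 1 gives

$$\mu+\lambda\le2(\mu_++\lambda)<4C_1\theta_+^p.$$

By (18),

$$\|d\|\ge\theta-\theta_+\ge\frac{c_1\theta^2}{2(\mu+\lambda)}\ge c\theta_+^{2-p}. \tag{21}$$

In particular, $\theta_+$ and $\|d\|$ are much larger than $\eta$.

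We need two lower bounds for the new residual. By (17) and Lemma 4.1 (i), applied at $z^+$,

$$\epsilon_+\ge\theta_+-\big\||z^+|-|z^*|\big\|-n\nu\ge c\theta_+^2. \tag{22}$$

Also, the first equation of (7) gives

$$H(w^+)=-h-\mu\,dv,\qquad\|dv\|\le2\|d\|+O(\nu), \tag{23}$$

with $h$ as in Lemma 4.1. Hence $\epsilon_+\ge c\|d\|^{3/2}-3\mu\|d\|$.

We claim that $\epsilon_+\ge c\theta_+^{3(2-p)/2}$. If $p\le2/3$, this follows from (22). Let $p>2/3$, so that $p>(2-p)/2$. By (21), the ratio $\mu/\|d\|^{1/2}$ is as small as we please when $\theta_+$ is below a suitable constant. In that case $\epsilon_+\ge c\|d\|^{3/2}$, and the claim follows from (21). When $\theta_+$ exceeds that constant, the claim follows from (22).

Therefore $\mu_+\ge\sigma\epsilon_+^\delta\ge c\sigma\theta_+^p$. For large $\sigma$ this contradicts the failure of (20). $\square$

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, and run Algorithm 2.1 in the model of Definition 2.1 with $\delta=2/3$ and a fixed $\sigma\ge\sigma_0$. There is a constant $C_\sigma$, independent of $n$ and $\kappa$, such that the following holds with high probability. For every $\varepsilon\in[n^{-3},1/4]$, some iterate with $k\le C_\sigma\ln(1/\varepsilon)$ satisfies $\|w^k-w^*\|\le\varepsilon$. In particular, $\Sigma_k$ is the sign matrix of the solution for some $k\le3C_\sigma\ln n$.*

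*Proof.* Let $k<K$. By (23), Lemma 4.1 (iii) and $\|d\|\le2\theta_k$,

$$\epsilon_{k+1}\le C\mu_k(\theta_k+\lambda)+C(\theta_k+\lambda)^{3/2}.$$

Young's inequality gives a constant $L_0$, depending only on $\sigma$, with

$$\mu_{k+1}\le\mu_k/2+L_0(\theta_k+\lambda). \tag{24}$$

Put $L=\max\{8L_0,2\sigma\}$, and choose $\gamma\in[3/4,1)$ with $\gamma^2\ge1-c_1/(L+1)$. We show by induction that

$$\theta_k\le2\gamma^k,\qquad\mu_k\le L(\gamma^k+\lambda)\qquad(k\le K).$$

Both bounds hold for $k=0$, and (24) carries the second one from $k$ to $k+1$. If $\theta_k\le\gamma^k$, then $\theta_{k+1}\le\theta_k\le2\gamma^{k+1}$. Otherwise $(\theta_k+\lambda)/(\mu_k+\lambda)\ge1/(L+1)$, and (18) gives $\theta_{k+1}\le\gamma\theta_k$.

It follows that $K=O(\ln n)<N$, and (17) gives the first assertion. For the second, note that $\min_i|z_i^*|\ge n^{-2}$ with probability $1-O(n^{-1/2})$, and take $\varepsilon=n^{-3}$. $\square$

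**Theorem 4.2.** *Suppose that Assumption 2.1 holds, and run Algorithm 2.1 in the model of Definition 2.1 with fixed $\delta<2/3$ and $\sigma\ge\sigma_0(\delta)$. There is $c_\delta>0$ such that, with high probability,*

$$\|w^k-w^*\|\ge c_\delta\,(k+1)^{-\frac{2+3\delta}{2-3\delta}}\qquad\text{whenever}\qquad k+1\le c_\delta\,\lambda^{-\frac{2-3\delta}{2+3\delta}}.$$

*Proof.* Suppose that $\Delta_k\ge\lambda$. By (10), $\theta_j\ge\frac23\Delta_j>\lambda/C_1$ for all $j\le k$. So $k\le K$, and (20) gives $\mu_k+\lambda\ge c\Delta_k^p$. The next system has level

$$\ell_{k+1}=1-\frac{\rho^2}{(1+\mu_k)^2}\ge\frac{\mu_k+\lambda}{1+\mu_k}\ge c\Delta_k^p.$$

By (11), $\Delta_{k+1}^{-1}\le\Delta_k^{-1}+C\Delta_k^{-p}$. Concavity of the power $1-p$ then gives $\Delta_{k+1}^{p-1}\le\Delta_k^{p-1}+C$.

By induction, $\Delta_k^{p-1}\le C(k+1)$ as long as $C(k+1)\le\lambda^{p-1}$. Since $1-p=(2-3\delta)/(2+3\delta)$, the result follows from (10). $\square$

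## 5. Conclusion

On the random problems studied here, regularization decides whether a Newton-min method takes logarithmically or polynomially many steps, although every Newton matrix is nonsingular. By (4), a system is useful at error $\varepsilon$ only if its regularization level is comparable to $\varepsilon$. No pivoting rule or line search can make up for a level that is too low. The exponent $2/3$ arises because a step of length $\theta$ leaves a linearization error of order $\theta^{3/2}$.

The results have several limits. They are asymptotic, they concern one nonsymmetric ensemble, and the exponent $1/25$ has not been optimized. Only Corollary 3.1 is stated in exact arithmetic. We have shown that $2/3$ is the least exponent for which Algorithm 2.1, with large $\sigma$, has a rate independent of $\kappa$. Larger exponents are not analyzed.

For the Fischer-Burmeister function $\phi$, a direct computation away from the origin gives

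$$4A_{ii}B_{ii}=\frac{2\phi(x_i,y_i)^2}{(x_i-y_i)^2+2\phi(x_i,y_i)^2}.$$

So its Newton systems carry a regularization of their own, driven by the residual. They are subject to (4), but not to Theorem 3.1 (i), and we do not know whether they attain the logarithmic count.

The least squares subproblem of [24] involves $M^T$ and lies outside our model. Its parameter is added to squared singular values, which suggests $\delta=4/3$ as the corresponding exponent. We have not proved this.
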